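\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\title[A Scalar Costate, and Suboptimal Control from Parameterizing Manifolds]{A Scalar Costate, and a Short Proof of the Error Estimate for Suboptimal Controllers Built from Parameterizing Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

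\begin{abstract}
This article gives a short proof of the {\it a priori} estimate of Chekroun and Liu for the distance between the optimal controller of a nonlinear parabolic equation and the suboptimal controller obtained from a finite-horizon parameterizing manifold. The assumptions are theirs. In particular, the linear part is self-adjoint, the nonlinearity is bilinear, the manifold is locally Lipschitz, and the suboptimal controller lies in a neighborhood of the optimal one on which the cost grows quadratically.

The original proof first bounds the error of the reduced trajectory and then transfers this bound to the cost. Here that error is never bounded. It is multiplied by the solution of a scalar backward equation, chosen so that the error cancels from the comparison of the costs, and one integration finishes the argument. The explicit constant of the original theorem is recovered, and the initial datum needs only to lie in the ambient Hilbert space.
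\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this article, we give a new proof of the main error estimate for suboptimal controllers built from finite-horizon parameterizing manifolds (PMs). Such a controller is computed from a system of ordinary differential equations for the low modes of a parabolic partial differential equation (PDE), in which the high modes are replaced by a function of the low ones. The question is how far it lies from the optimal controller of the PDE.

For reduced systems based on approximate inertial manifolds, the convergence of costs, controls and states was analyzed by Ito and Kunisch \cite{IK08}. Inspired by that work, Chekroun and Liu \cite[Theorem~4.1]{CL15}\footnote{Statements and formulas of \cite{CL15} are numbered as in its arXiv version.} treated PMs, which approximate the high modes in a mean-square sense only. Under a second-order optimality condition, they bounded the squared distance between the two controllers in terms of the parameterization defects, the high-mode energies of the two controlled solutions, and the high modes of the optimal controller. Their proof begins with a lemma on the error $w$ between the true low modes and the reduced trajectory. That lemma rests on an energy estimate for $\|w\|^2$, Young's inequality and Gronwall's lemma. Three further steps carry the resulting bound over to the costs.

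Related estimates for Galerkin approximations were later obtained in \cite[Sect.~2.6]{CKL17}, and were adapted to delay equations in \cite[Theorem~2.1 and Corollary~2.1]{CKL18}. The latter presentation is more compact, but it involves no manifold and still passes through the same kind of bound on $w$. We know of no other proof of the theorem of \cite{CL15}.

Our purpose is to show that no bound on $w$ is needed. The true and reduced running costs differ by at most $b\|w\|$, and $\|w\|$ grows at a rate of at most $a\|w\|$, in both cases up to terms that the theorem allows on its right-hand side. Let $p$ solve
\[
p'+ap+b=0,\qquad p(T)=0 .
\]
When $(p\|w\|)'$ is added to the difference of the running costs, the terms in $\|w\|$ cancel. The added derivative has integral zero, because $w(0)=0$ and $p(T)=0$. This computation replaces the preparatory lemma and two of the three steps of \cite{CL15}. It also accepts a time-dependent $a$, so the trajectories need not be bounded in the stronger norm on which the nonlinearity is defined.

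The ingredients have known origins. The splitting of the error, its evolution equation and the concluding comparison of the two minimizers are those of \cite{CL15}; the last is a standard use of quadratic growth \cite[Chap.~4]{BS00}. Differential inequalities for the norm of an error are classical \cite[Sect.~I.10]{HNW93}, and are used for reduced models in \cite{BN16,PKKP26}. Weighting residuals by an adjoint solution is the idea of the dual-weighted-residual method \cite{BR01}, applied to model reduction in \cite{MM03}. Our $p$ is a scalar version of that adjoint, and may be viewed as the dual form of Gronwall's integrating factor. What is added here is the observation that this one multiplier gives the whole theorem, constant included, with no differentiability of the cost or of the manifold. No result from these references is used in the proof.

The plan is the following. Section~\ref{Sec_frame} describes the control problem, and Section~\ref{Sec_PM} its reduction. Section~\ref{Sec_main} states and proves the estimate. Appendix~\ref{Sec_app}, on which the proof does not depend, contains an example concerning the size of the constant.

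\section{The Optimal Control Problem, and Its Functional Setting}\label{Sec_frame}

We list the assumptions of \cite[Sects.~2 and 4]{CL15} that will be used. Let $\cH$ be a real Hilbert space with norm $\|\cdot\|$, and let $\cH_\alpha$ be a Banach space embedded in it, with
\[
\|v\|\le C_\alpha\|v\|_\alpha,\qquad v\in\cH_\alpha .
\]
Let $L$ be a self-adjoint operator on $\cH$ with eigenvalues $\beta_1\ge\beta_2\ge\cdots$ and an orthonormal basis of eigenvectors $e_i\in\cH_\alpha$.\footnote{In \cite{CL15}, $L$ is a lower-order perturbation of $-A$, where $A$ is sectorial, and $\cH_\alpha$ is an interpolation space between the domain of $A$ and $\cH$.} Let $B:\cH_\alpha\times\cH_\alpha\to\cH$ be bilinear with norm at most $C_B$, and write $B(v)=B(v,v)$. Since $B(v)-B(v')=B(v,v-v')+B(v-v',v')$, we have
\begin{equation}\label{Eq_B}
\|B(v)-B(v')\|\le C_B\bigl(\|v\|_\alpha+\|v'\|_\alpha\bigr)\|v-v'\|_\alpha .
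\end{equation}

Fix $T>0$, $y_0\in\cH$ and a bounded linear operator $\fC$ on $\cH$. For each control $u\in L^2(0,T;\cH)$, the problem
\begin{equation}\label{Eq_PDE}
y'=Ly+B(y)+\fC u,\qquad y(0)=y_0,
\end{equation}
is assumed to have a unique (mild) solution $y=y(\cdot;u)$ in $C([0,T];\cH)\cap L^2(0,T;\cH_\alpha)$. The optimal control problem is
\begin{equation}\label{P}\tag{$\mathcal{P}$}
\min_{u\in L^2(0,T;\cH)}J(u),\qquad J(u):=\int_0^T\bigl[\cG(y(t;u))+\cE(u(t))\bigr]\,\dd t,
\end{equation}
where $\cG,\cE:\cH\to[0,\infty)$ are continuous and satisfy
\begin{gather}
\cG\text{ is Lipschitz on each bounded subset of }\cH,\label{C1}\tag{C1}\\
\cE(u)\le\cE(v)\text{ whenever }\|u\|\le\|v\|.\label{C2}\tag{C2}
\end{gather}
Note that $J(0)<\infty$, so any minimizer has finite cost.

\section{Parameterizing Manifolds: Defect and Reduced Problem}\label{Sec_PM}

Let $P_\fc$ be the orthogonal projector onto $\cH^\fc:=\mathrm{span}\{e_1,\dots,e_m\}$, let $P_\fs:=I-P_\fc$, and write $y_\fc=P_\fc y$ and $y_\fs=P_\fs y$. As $\cH^\fc$ is finite-dimensional, there is a constant $C_1$ such that
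\[
\|\xi\|_\alpha\le C_1\|\xi\|,\qquad \xi\in\cH^\fc .
\]
The projector $P_\fc$ commutes with $e^{tL}$, and $B(y)+\fC u\in L^1(0,T;\cH)$. Hence $y_\fc$ is absolutely continuous and satisfies, almost everywhere,
\begin{equation}\label{Eq_low}
y_\fc'=Ly_\fc+P_\fc B(y)+P_\fc\fC u .
\end{equation}

Consider a continuous map $h:\cH^\fc\to P_\fs\cH_\alpha$. Its {\it parameterization defect} $Q(T,y_0;u)$ along $y=y(\cdot;u)$ is defined by
\begin{equation}\label{Eq_Q}
\|y_\fs-h(y_\fc)\|_{L^2(0,T;\cH_\alpha)}=\sqrt{Q(T,y_0;u)}\;\|y_\fs\|_{L^2(0,T;\cH_\alpha)} .
\end{equation}
If $y_\fs\equiv0$, the product on the right is understood to mean the left-hand side. The graph of $h$ is a {\it finite-horizon PM} when $Q<1$ for open sets of initial data and controls \cite[Definition~3.1]{CL15}. The inequality $Q<1$ will not be needed.

For $v\in L^2(0,T;\cH^\fc)$, the reduced system is
\begin{equation}\label{Eq_red}
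z'=Lz+P_\fc B\bigl(z+h(z)\bigr)+P_\fc\fC v,\qquad z(0)=P_\fc y_0 .
\end{equation}
As in \cite{CL15}, its $\cH^\fc$-valued solution $z=z(\cdot;v)$ is assumed to exist on $[0,T]$. The reduced control problem is
\begin{equation}\label{Psub}\tag{$\mathcal{P}_{\mathrm{sub}}$}
\min_{v\in L^2(0,T;\cH^\fc)}J_R(v),\qquad J_R(v):=\int_0^T\bigl[\cG\bigl(z+h(z)\bigr)+\cE(v)\bigr]\,\dd t .
\end{equation}

\section{A Scalar Costate for the Error of Suboptimal Controllers}\label{Sec_main}

\subsection{Statement of the results}

Suppose that $h$ is locally Lipschitz, and let $u^*$ and $u_R^*$ be minimizers of \eqref{P} and \eqref{Psub}. To each $u\in\{u^*,u_R^*\}$ we attach
\begin{equation}\label{Eq_traj}
y=y(\cdot;u),\qquad z=z(\cdot;P_\fc u),\qquad l=z+h(z).
\end{equation}
The two solutions $y$ are denoted by $y^*$ and $y_R^*$. The constant in the estimate is built from the quantities in Table~\ref{Tab}. They exist because $y\in C([0,T];\cH)\cap L^2(0,T;\cH_\alpha)$, $l\in C([0,T];\cH_\alpha)$, and bounded subsets of $\cH^\fc$ are relatively compact.

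\begin{table}[ht]
\caption{Quantities entering the constant}\label{Tab}
\centering
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$V$ & a bounded subset of $\cH$ containing all $y(t)$ and $l(t)$, for both controls\\
$\Lip(\cG)$ & a Lipschitz constant of $\cG$ on $V$, for the norm $\|\cdot\|$\\
$\Lip(h)$ & a Lipschitz constant of $h$ on $P_\fc V$, for the norm $\|\cdot\|_\alpha$ on both sides\\
$K$ & a function in $L^2(0,T)$ with $K\ge C_B(\|y\|_\alpha+\|l\|_\alpha)$, for both controls\\
\bottomrule
\end{tabular}
\end{table}

Set
\[
a(t):=\beta_1+C_1\bigl(1+\Lip(h)\bigr)K(t),\qquad
b:=\bigl(1+C_1C_\alpha\Lip(h)\bigr)\Lip(\cG),\qquad
c:=C_\alpha\Lip(\cG).
\]
The {\it scalar costate} is $p(t):=b\int_t^T\exp\bigl(\int_t^s a\bigr)\,\dd s$. It is absolutely continuous, and
\begin{equation}\label{Eq_p}
\boxed{\,p'+ap+b=0,\qquad p(T)=0,\qquad p\ge0.\,}
\end{equation}

\begin{thm}\label{Thm}
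In the setting of Sections~\ref{Sec_frame} and~\ref{Sec_PM}, let $h$ be locally Lipschitz, and let $u^*$ and $u_R^*$ be minimizers of \eqref{P} and \eqref{Psub}. Suppose that, for some $\sigma>0$,
\begin{equation}\label{Eq_growth}
J(v)-J(u^*)\ge\sigma\|v-u^*\|^2_{L^2(0,T;\cH)}
\end{equation}
for all $v$ in a neighborhood of $u^*$ that contains $u_R^*$. Then
\begin{equation}\label{Eq_goal}
\begin{aligned}
\|u_R^*-u^*\|^2_{L^2(0,T;\cH)}\le\frac{\cC}{\sigma}\Bigl(&\sqrt{Q(T,y_0;u_R^*)}\,\|P_\fs y_R^*\|_{L^2(0,T;\cH_\alpha)}\\
&+\sqrt{Q(T,y_0;u^*)}\,\|P_\fs y^*\|_{L^2(0,T;\cH_\alpha)}+\|\fC\|\,\|P_\fs u^*\|_{L^2(0,T;\cH)}\Bigr),
\end{aligned}
\end{equation}
with $\cC:=c\sqrt T+\|\max\{K,1\}\,p\|_{L^2(0,T)}$. The last term in parentheses may be replaced by $\|P_\fc\fC P_\fs u^*\|_{L^2(0,T;\cH)}$.
\end{thm}

In particular, the last term can be dropped when $\fC$ maps high modes to high modes, which gives \cite[Corollary~4.2]{CL15}.

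The constant of \cite{CL15} is written for a set $V$ that is bounded in $\cH_\alpha$, which requires $y_0\in\cH_\alpha$. One can then take for $K$ a constant $C(V)$, and the original formula \cite[(4.38)]{CL15} reads
\begin{equation}\label{Eq_C0}
\cC_0=2c\sqrt T+2\max\{C(V),1\}\,b\,T e^{\omega T},\qquad
\omega:=1+\beta_1+C_1\bigl(1+\Lip(h)\bigr)C(V).
\end{equation}
The number $C(V)$ is only an upper bound, and it is to be chosen large enough that $\omega\ge0$. This choice is made tacitly in the last line of \cite[(4.23)]{CL15}. Appendix~\ref{Sec_app} shows that the formula can fail without it.

\begin{cor}\label{Cor}
In Theorem~\ref{Thm}, suppose that $K\equiv C(V)$, with $C(V)$ chosen so that $\omega\ge0$. Then $\cC\le\cC_0/2$. Thus \eqref{Eq_goal} holds with the original constant $\cC_0$.
\end{cor}

\subsection{Proofs of the theorem and of its corollary}

\begin{proof}[Proof of Theorem~\ref{Thm}]
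Take $u\in\{u^*,u_R^*\}$, with $y,z,l$ as in \eqref{Eq_traj}, and put
\[
w:=y_\fc-z,\qquad r:=y_\fs-h(y_\fc),\qquad d:=P_\fc\fC P_\fs u .
\]
By these definitions, and by subtracting \eqref{Eq_red} from \eqref{Eq_low},
\[
y-l=w+\bigl[h(y_\fc)-h(z)\bigr]+r,\qquad
w'=Lw+P_\fc\bigl(B(y)-B(l)\bigr)+d,\qquad w(0)=0 .
\]
The term in square brackets has $\cH_\alpha$-norm at most $C_1\Lip(h)\|w\|$. Using \eqref{Eq_B} and $\langle Lw,w\rangle\le\beta_1\|w\|^2$, we therefore have, almost everywhere,
\begin{gather*}
|\cG(y)-\cG(l)|\le\Lip(\cG)\|y-l\|\le b\|w\|+c\|r\|_\alpha,\\
\|w\|'\le\beta_1\|w\|+K\|y-l\|_\alpha+\|d\|\le a\|w\|+K\|r\|_\alpha+\|d\|.
\end{gather*}
(The function $\|w\|$ is absolutely continuous. Almost everywhere, its derivative is $\langle w',w\rangle/\|w\|$ if $w\ne0$, and is $0$ if $w=0$, since such a point is a minimum.) As $p\ge0$, the two lines combine into
\begin{equation}\label{Eq_key}
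|\cG(y)-\cG(l)|+\bigl(p\|w\|\bigr)'\le\underbrace{(p'+ap+b)}_{=\,0}\|w\|+(c+Kp)\|r\|_\alpha+p\|d\| .
\end{equation}
The product $p\|w\|$ vanishes at $t=0$ and at $t=T$. Integrating \eqref{Eq_key} and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{Eq_delta}
\delta(u):=\int_0^T|\cG(y)-\cG(l)|\,\dd t\le\cC\bigl(\|r\|_{L^2(0,T;\cH_\alpha)}+\|d\|_{L^2(0,T;\cH)}\bigr).
\end{equation}
Finally, by $P_\fc u_R^*=u_R^*$, the optimality of $u_R^*$, and \eqref{C2}, in this order,
\[
J(u_R^*)-\delta(u_R^*)\le J_R(u_R^*)\le J_R(P_\fc u^*)\le J(u^*)+\delta(u^*).
\]
So \eqref{Eq_growth} yields $\sigma\|u_R^*-u^*\|^2_{L^2(0,T;\cH)}\le\delta(u_R^*)+\delta(u^*)$. The theorem follows from \eqref{Eq_delta} and \eqref{Eq_Q}, since $d=0$ for $u_R^*$ and $\|d\|\le\|\fC\|\|P_\fs u^*\|$ for $u^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Here $a\equiv\omega-1$, so
\[
p(t)\le b\,e^{\omega T}\int_0^Te^{-s}\,\dd s\le b\,e^{\omega T}\min\{1,T\}\le b\sqrt T e^{\omega T}.
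\]
Hence $\|p\|_{L^2(0,T)}\le bTe^{\omega T}$, which gives $\cC\le\cC_0/2$.
\end{proof}

\begin{rem}
Bilinearity served only to ensure that $B(y)$ is integrable and that $\|B(y)-B(l)\|\le K\|y-l\|_\alpha$. If $y^*$ and $y_R^*$ are bounded in $\cH_\alpha$, the same proof thus applies, with a constant $K$, to any nonlinearity $\cH_\alpha\to\cH$ that is Lipschitz on bounded sets. This includes the continuous $k$-linear maps of \cite[Sect.~2]{CL15}.
\end{rem}

\appendix

\section{An Example, and the Size of the Constant}\label{Sec_app}

In the following problem, $p$ determines the optimal controllers exactly. Take $\cH=\ell^2$, eigenvalues $\beta_n$ decreasing to $-\infty$, $m=1$, $B=0$, and
\[
\fC u=(u_1+u_2)e_1,\quad \cG(y)=|y_1|,\quad \cE(u)=\tfrac12\|u\|^2,\quad y_0=Ne_1+\epsilon e_2,\quad h\equiv\epsilon\theta e_2 .
\]
Here $u_i$ and $y_i$ are coordinates, $N,\epsilon>0$, and $\theta$ is the mean of $e^{\beta_2t}$ over $[0,T]$. For every control, $y_\fs=\epsilon e^{\beta_2t}e_2$. Subtracting a nonzero mean lowers the $L^2$-norm, so $Q<1$ for this datum and for nearby ones. Thus $h$ defines a PM, and the quantity \eqref{Eq_Q} is $O(\epsilon)$.

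With $K=0$, $\Lip(h)=0$ and $\Lip(\cG)=1$, we have $p(t)=\int_0^{T-t}e^{\beta_1s}\,\dd s$. Write $\|\cdot\|_2$ for $L^2$-norms in time. Integrating $(py_1)'=-y_1+p(u_1+u_2)$ and completing the square, we find
\[
J(u)\ge Np(0)-\|p\|_2^2+\tfrac12\|u+p\,(e_1+e_2)\|_2^2,
\]
with equality if $y_1\ge0$ on $[0,T]$. For large $N$ it follows that $u^*=-p\,(e_1+e_2)$, and that \eqref{Eq_growth} holds for all $v$ with $\sigma=1/2$. The same computation with $u\in L^2(0,T;\cH^\fc)$ gives $u_R^*=-p\,e_1$. So \eqref{Eq_goal}, with a constant $\cC'$ in place of $\cC$, reads
\[
\tfrac12\|p\|_2^2\le\cC'\bigl(O(\epsilon)+\sqrt2\,\|p\|_2\bigr).
\]
Any valid constant that is independent of $\epsilon$ therefore satisfies
\begin{equation}\label{Eq_lower}
\cC'\ge\frac{\|p\|_2}{2\sqrt2}.
\end{equation}
When $\beta_1>0$, exponential growth in $T$ is thus unavoidable.

The example also shows why $C(V)$ must be chosen with $\omega\ge0$ in \eqref{Eq_C0}. Take $\beta_1=-3$, $A=\mu I-L$ with $\mu>0$, and $\|v\|_\alpha=\|A^{1/2}v\|$, so that $C_1=1/C_\alpha=\sqrt{\mu+3}$. Since $B=0$, the number $C(V)=C_\alpha$ is an admissible upper bound. It gives $\omega=-1$ and $\cC_0=2C_\alpha\sqrt T+2Te^{-T}$. This is arbitrarily small when first $T$ and then $\mu$ are taken large, while $\|p\|_2$ increases with $T$. Such a value of $\cC_0$ violates \eqref{Eq_lower}.

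\end{document}
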